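# Optimum Parameters for Finitely Many Iterations of the Successive Overrelaxation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed relaxation parameter which minimizes a norm of the $m$th power of the successive overrelaxation matrix. For a positive definite red-black matrix with Jacobi spectral radius $\bar\mu>0$, the minimizer in the energy norm exceeds Young's parameter $\omega_b$ if and only if $(4m^2-1)(1-\bar\mu^2)>3$, and it tends to $\omega_b$. This proves what Kincaid inferred from numerical experiments. We also show that the factor $m$ in the classical estimate $m(\omega_b-1)^m$ can be removed. For every consistently ordered positive definite matrix and every norm, an explicit parameter depending only on $\bar\mu$ and $m$ gives a norm of order $(\omega_b-1)^m$. For the red-black model problem, the resulting energy norm is eventually smaller than that of the cyclic Chebyshev method. For almost every positive definite matrix, with no ordering assumption, the least norm has the order of the $m$th power of the least spectral radius.

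**1. Introduction.** Young's theory [12] of the successive overrelaxation (SOR) method selects the parameter $\omega_b$ which minimizes the spectral radius. The error after $m$ iterations, however, is governed by a norm of the $m$th power of the iterative matrix. At $\omega_b$ this matrix has a Jordan block, and Sheldon [10] and Golub and Varga [5] found that the norm is of order $m(\omega_b-1)^m$. The factor $m$ is the classical reason for preferring the cyclic Chebyshev method.

Kincaid [8] extended the norm formulas to $\omega\le\omega_b$ and tabulated the best parameter for each $m$. His table suggested that, in the energy norm, this parameter starts below $\omega_b$, crosses it once, and returns to it from above. In the $D^{1/2}$-norm, too, it eventually exceeded $\omega_b$. Golub and de Pillis [4] later asked for the best parameter in the Euclidean norm. The case $m=1$ was solved by Hadjidimos and Neumann [6] (see, also, [7]), and we know of no published solution for general $m$.

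It has long been advised to overestimate $\omega_b$ rather than underestimate it [12]. For a single damped oscillator, Lelas, Poljak, and Jukić [9] observed that slightly subcritical damping reaches a prescribed energy sooner than critical damping. The parameter (1.2) below uses the same mechanism.

Throughout, $A$ is a real symmetric positive definite matrix of order $N$ which is not diagonal. Let $D=\operatorname{diag}A$, and split $B=I-D^{-1}A=B_L+B_U$ into strictly triangular parts. The SOR matrix for $Ax=b$ is
$$\mathcal L_\omega=(I-\omega B_L)^{-1}\big((1-\omega)I+\omega B_U\big).$$
Except in Theorem 4.3 and Section 6, we assume the red-black form
$$A=\begin{pmatrix}D_1&H\\H^T&D_2\end{pmatrix},\qquad D_1,\ D_2\ \text{diagonal}.\tag{1.1}$$
With $S(\cdot)$ denoting the spectral radius, put
$$\bar\mu=S(B),\qquad s=(1-\bar\mu^2)^{1/2},\qquad \omega_b=\frac2{1+s},\qquad r=\omega_b-1 .$$
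Let $\mathcal M$ consist of $0$ and the eigenvalues of $B$ in $(0,\bar\mu)$, and let $\mu_2=\max\mathcal M$.

The energy norm is $\|G\|_A=\|A^{1/2}GA^{-1/2}\|_2$, and the $D^{1/2}$-norm is defined likewise. An *optimum parameter* $\omega_m$ for a given norm is any minimizer of $\|\mathcal L_\omega^m\|$ on $0\le\omega\le2$. We write $a_m\asymp b_m$ if each side is at most a constant times the other for large $m$. Unspecified constants may depend on the matrix and the norm.

Section 3 determines on which side of $\omega_b$ the energy-norm optimum lies. It finds the optimum exactly when $\mu_2\le\bar\mu^2$, a condition which the model problems satisfy. Section 4 shows that the factor $m$ is removed by
$$\hat\omega_m=\frac{2}{1+\big(1-\bar\mu^2\sec^2(\pi/2m)\big)^{1/2}},\qquad m\ge2,\tag{1.2}$$
where we set $\hat\omega_m=2$ if the radicand is negative. Section 5 gives the asymptotic value of the least norm and the comparison with the cyclic Chebyshev method. Section 6 treats almost all positive definite matrices, and generic iterations with any number of parameters.

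**2. The Norm of the SOR Matrix.** We first derive Kincaid's formula [8, Theorem 3.1] in a form suited to differentiation. For $m=1$ the energy-norm optimum is $\omega=1$ by [8], so we assume $m\ge2$. Put $n=2m$, and let $U=U_{n-1}$ be the Chebyshev polynomial with $U(\cos\varphi)=\sin n\varphi/\sin\varphi$.

Scale so that $D=I$. The singular value decomposition of $H$ splits the problem into parts which are orthogonal in both the Euclidean and the energy inner product. There are scalar parts, on which $\mathcal L_\omega=1-\omega$. There is also a plane with matrix $\left(\begin{smallmatrix}1&-\mu\\-\mu&1\end{smallmatrix}\right)$ for each positive eigenvalue $\mu=\cos\theta$ of $B$. Let $\nu(\mu,\omega)$ be the energy norm of $\mathcal L_\omega^m$ on this plane.

In the energy inner product, the two half steps are $R_i=(1-\omega)I+\omega Q_i$, where $Q_1,Q_2$ are orthogonal projections onto two lines at the angle $\theta$. Identify the plane with $\mathbb C$ so that these lines are spanned by $u_1=e^{-i\theta/2}$ and $u_2=e^{i\theta/2}$. Then $R_2R_1=W^2$, where
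$$Wz=\tfrac12\omega e^{i\theta}z+(1-\tfrac12\omega)\bar z .$$
The real-linear map $z\mapsto az+b\bar z$ has trace $2\operatorname{Re}a$, determinant $|a|^2-|b|^2$, and norm $|a|+|b|$. In particular, $W$ has trace $\omega\mu$ and determinant $\omega-1$.

For $1<\omega\le2$, write
$$\omega=1+e^{-2\epsilon},\qquad t=\tanh^2\epsilon=\Big(\frac{2-\omega}{\omega}\Big)^2,\qquad x=\mu\cosh\epsilon.\tag{2.1}$$
By the Cayley–Hamilton theorem, $W^n$ differs from $e^{-(n-1)\epsilon}U(x)W$ by a real multiple of $I$. Its coefficient of $\bar z$ is therefore $e^{-n\epsilon}U(x)\sinh\epsilon$, and its determinant is $e^{-2n\epsilon}$. Hence,
$$\nu(\mu,\omega)=\exp\{-n\epsilon+\operatorname{arsinh}|G|\},\qquad G=U(x)\sinh\epsilon.\tag{2.2}$$
Since $\nu(0,\omega)=|1-\omega|^m\le\nu(\mu,\omega)$, we obtain
$$\|\mathcal L_\omega^m\|_A=\max\{\nu_1(\omega),\nu_2(\omega)\},\qquad \nu_1(\omega)=\nu(\bar\mu,\omega),\quad \nu_2(\omega)=\max_{\mu\in\mathcal M}\nu(\mu,\omega).\tag{2.3}$$
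By [8], the same formulas give the $D^{1/2}$-norm if the factor $\sinh\epsilon$ in $G$ is replaced by $(\sinh^2\epsilon+x^2)^{1/2}$.

Underrelaxation is never optimum in the energy norm. Indeed, for $0\le\omega<1$, expanding the product expresses $\langle(R_2R_1)^mu_1,u_2\rangle$ as a convex combination of powers $\mu^j$ with $1\le j\le n-1$. The power $j=1$ has positive weight. Thus,
$$\nu_1(\omega)>\bar\mu^{\,n-1}=\|\mathcal L_1^m\|_A,\qquad 0\le\omega<1.\tag{2.4}$$

The quantity $X=\bar\mu\cosh\epsilon$ decreases from $\infty$ to $\bar\mu$ as $\omega$ increases from $1$ to $2$. It equals $1$ at $\omega_b$, where $\epsilon=\epsilon_b$ and $\tanh\epsilon_b=s$. If $\hat\omega_m<2$, then at $\hat\omega_m$ it equals $\cos(\pi/n)$, the largest zero of $U$. Define $\omega_m'$ by $X=\cos(\pi/2n)$, with $\omega_m'=2$ if there is no solution. Then $\omega_b<\omega_m'\le\hat\omega_m$.

On $[0,\cos(\pi/2n)]$ we have $|U|\le1/\sin(\pi/2n)$, with equality at the right end point. Beyond that point, $U$ increases. Therefore,
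$$\|\mathcal L_\omega^m\|_A=\nu_1(\omega),\qquad 1\le\omega\le\omega_m'.\tag{2.5}$$

**3. Location of the Optimum Parameter.** The polynomial $P(x)=(U(x)^2-n^2)/(x^2-1)$ is positive for $x\ge0$. Put
$$g(x)=U'(x)^2/P(x).$$
This one function controls the derivative of (2.2).

**Lemma 3.1.** *Let $0\le\mu<1$ and $\epsilon>0$.*

(a) *The number $\big|\frac{d}{d\epsilon}\operatorname{arsinh}G\big|-n$ has the sign of $t\,g(x)-1$.*

(b) *For $x>\cos(\pi/n)$, the function $g$ is positive and strictly increasing, with $g(1)=(n^2-1)/3$ and $g(\infty)=(n-1)^2$.*

(c) *If $\mu^2\cosh^4\epsilon<1-n^{-2}$, then $t\,g(x)<1$.*

*Proof.* Differentiation gives
$$\frac{d}{d\epsilon}\operatorname{arsinh}G=\frac{U+txU'}{(1-t+tU^2)^{1/2}}.\tag{3.1}$$
We claim the polynomial identity
$$(U+txU')^2-n^2(1-t+tU^2)=(1-x^2+tx^2)(tU'^2-P).\tag{3.2}$$
Both sides are quadratic in $t$, with the same leading and constant coefficients. Their difference is thus $t$ times a polynomial in $x$. Take $x>1$ and $t=1-x^{-2}$, which corresponds to $\mu=1$. The right side vanishes. So does the left side, by (3.1), because then $G=\sinh n\epsilon$. This proves (3.2). Since $1-x^2+tx^2=1-\mu^2>0$, part (a) follows.

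The differential equation $(x^2-1)U''+3xU'=(n^2-1)U$ yields
$$\big((x^2-1)U'^2\big)'=\Big(n^2-1-\frac{2xU'}{U}\Big)(U^2)'.$$
For $x>\cos(\pi/n)$, it follows that $g(x)$ is the mean of $n^2-1-2xU'/U$ over the interval between $1$ and $x$, taken with respect to the positive measure $d(U^2)$. The function
$$\frac{xU'}{U}=1+\sum_{j=1}^{m-1}\frac{2x^2}{x^2-\cos^2(j\pi/n)}$$
is strictly decreasing there, so this mean is strictly increasing. The two stated values follow from $U(1)=n$, $U'(1)=n(n^2-1)/3$, and $\deg U=n-1$. This proves (b).

The hypothesis of (c) is equivalent to $(n^2-1)t<n^2(1-x^2)-1$. We may therefore write $x=\cos\varphi$, with $u=n\sin\varphi>1$. By the Cauchy–Schwarz inequality,
$$g(x)\sin^2\varphi=\frac{\big(\cos n\varphi-(x/u)\sin n\varphi\big)^2}{\cos^2n\varphi+(1-u^{-2})\sin^2n\varphi}\le1+\frac{x^2}{u^2-1}=\frac{(n^2-1)\sin^2\varphi}{u^2-1}.$$
Hence, $t\,g(x)\le(n^2-1)t/(u^2-1)<1$. □

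Take $\mu=\bar\mu$ and $1<\omega<\hat\omega_m$. Then $G$ and the derivative (3.1) are positive. By (b), the product $t\,g(X)$ decreases strictly with $\omega$, starting from $(n-1)^2>1$. Let $\omega_m^\circ$ be the unique root in $(1,\hat\omega_m)$ of
$$(2-\omega)^2\,g\Big(\frac{\omega\bar\mu}{2(\omega-1)^{1/2}}\Big)=\omega^2,\tag{3.3}$$
and put $\omega_m^\circ=\hat\omega_m$ if there is no root. By (a),
$$\nu_1\ \text{is strictly decreasing on }[1,\omega_m^\circ]\text{ and strictly increasing on }[\omega_m^\circ,\hat\omega_m].\tag{3.4}$$

**Theorem 3.2.** *If $A$ is a positive definite matrix of the form (1.1) and $m\ge2$, then every optimum parameter for the energy norm satisfies*
$$\operatorname{sign}(\omega_m-\omega_b)=\operatorname{sign}\big((4m^2-1)(1-\bar\mu^2)-3\big).\tag{3.5}$$
*If the right side is not positive, then $\omega_m$ is unique and equals $\omega_m^\circ$.*

*Proof.* At $\omega_b$ we have $t\,g(X)=s^2(n^2-1)/3$. Thus, (3.5) holds with $\omega_m^\circ$ in place of $\omega_m$.

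If $s^2(n^2-1)>3$, then (2.4), (2.5), and (3.4) give $\omega_m\ge\min\{\omega_m^\circ,\omega_m'\}>\omega_b$.

Otherwise, $s^2\le3/(n^2-1)\le4/n^2\le\sin^2(\pi/n)$, so that $\hat\omega_m=2$. By (2.4) and (3.4), the point $\omega_m^\circ\le\omega_b$ is then the unique minimizer of $\nu_1$ on $[0,2]$. The norm is at least $\nu_1$ everywhere, and it equals $\nu_1$ at $\omega_m^\circ$ by (2.5). □

Formula (3.5) is also correct for $m=1$. Thus, the optimum crosses $\omega_b$ exactly once, at an index determined by $\bar\mu$ alone.

After the crossing, the other eigenvalues can matter. Since $\nu_1(\hat\omega_m)=(\hat\omega_m-1)^m\le\nu_2(\hat\omega_m)$, while $\nu_1(\omega_m')\ge\nu_2(\omega_m')$, there is a smallest $\omega_m^\times\in[\omega_m',\hat\omega_m]$ at which $\nu_1=\nu_2$.

**Theorem 3.3.** *If $A$ is a positive definite matrix of the form (1.1) with $\mu_2\le\bar\mu^2$, then, for every $m\ge2$, the optimum parameter for the energy norm is unique, and*
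$$\omega_m=\min\{\omega_m^\circ,\omega_m^\times\}\le\hat\omega_m.\tag{3.6}$$

*Proof.* On $[1,\omega_m^\times]$ the norm equals $\nu_1$. By (2.4) and (3.4), the point (3.6) is therefore its unique minimizer on $[0,\omega_m^\times]$.

For $\omega_m'\le\omega<2$ and $\mu\in\mathcal M$, we have
$$\mu\cosh^2\epsilon\le X^2\le\cos^2(\pi/2n)\le1-n^{-2}.$$
By Lemma 3.1(a) and (c), each $\nu(\mu,\omega)$ is strictly increasing in $\omega$ there, and hence so is $\nu_2$. For $\omega>\omega_m^\times$, the norm is thus at least $\nu_2(\omega)>\nu_2(\omega_m^\times)$. The last number is the norm at $\omega_m^\times$. □

For $\bar\mu=.98$, formula (3.5) places the crossing between $m=4$ and $m=5$, as in [8, Table 3.2]. Table 3.1 compares some of the values computed there with (3.3) and (1.2).

**Table 3.1.** *Parameters for the energy norm, with $\bar\mu=.98$ and $\omega_b=1.668$*

| $m$ | 2 | 3 | 4 | 15 | 20 | 25 |
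|---|---|---|---|---|---|---|
| Computed in [8] | 1.400 | 1.562 | 1.643 | 1.703 | 1.689 | 1.681 |
| $\omega_m^\circ$ | 1.406 | 1.561 | 1.646 | | | |
| $\hat\omega_m$ | | | | 1.709 | 1.690 | 1.682 |

**4. Removal of the Factor $m$.** By (2.2) and (2.5), $\|\mathcal L_{\omega_b}^m\|_A\sim(4s/\bar\mu)\,m\,r^m$. At $\hat\omega_m<2$, the defective eigenvalue has split into $(\hat\omega_m-1)e^{\pm i\pi/m}$. These two numbers have the same $m$th power, so the $m$th power of the SOR matrix is a scalar on the planes belonging to $\bar\mu$. The change of parameter is small. Since $dX/d\omega=-s/2r$ at $\omega_b$,
$$\hat\omega_m-\omega_b\sim\frac{\pi^2r}{4s\,m^2}.\tag{4.1}$$

**Theorem 4.1.** *If $A$ is a positive definite matrix of the form (1.1), then, for all $m\ge2$,*
$$r^m\le\min_\omega\|\mathcal L_\omega^m\|_A\le\|\mathcal L_{\hat\omega_m}^m\|_A\le K\min\{34,\ e^{6/(ms)}\}\,r^m,\tag{4.2}$$
*where*
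$$K=\Big(\frac{s_2+s}{s_2-s}\Big)^{1/2},\qquad s_2=(1-\mu_2^2)^{1/2}.$$

*Proof.* The first inequality holds because $S(\mathcal L_\omega)\ge r$ for all $\omega$ [12].

Let $\epsilon\in[0,\epsilon_b)$ correspond to $\hat\omega_m$. For $\mu=\bar\mu$ we have $G=0$. For $\mu\in\mathcal M$, the bounds $|U(x)|\le(1-x^2)^{-1/2}$ and $t\le s^2$ give
$$G^2\le\frac{t}{1-\mu^2-t}\le\frac{s^2}{s_2^2-s^2}.$$
By (2.2), it follows that $\|\mathcal L_{\hat\omega_m}^m\|_A\le Ke^{n\delta}r^m$, where $\delta=\epsilon_b-\epsilon$.

We estimate $\delta$ in two ways from $\cosh\epsilon_b/\cosh\epsilon\le\sec(\pi/n)$. First, the left side is at least $\cosh\delta$. Since $n\ge4$,
$$n\delta\le n\int_0^{\pi/n}\sec v\,dv\le4\log(1+\sqrt2)<\log34 .$$
Second, $\tanh$ is concave on $[0,\infty)$ and $v^{-2}\log\sec v$ is increasing, so
$$\frac{s\delta}{2}\le\int_\epsilon^{\epsilon_b}\tanh v\,dv\le\log\sec\frac\pi n\le\frac{8\log2}{n^2}.$$
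Hence, $n\delta<6/(ms)$. □

If $\mu_2\le\bar\mu^2$, then $s_2^2\ge s^2(1+\bar\mu^2)$, and so
$$K\le\frac{1+(1+\bar\mu^2)^{1/2}}{\bar\mu}<\frac{1+\sqrt2}{\bar\mu}.\tag{4.3}$$
By the *model problem* we mean the $(2d+1)$-point Dirichlet Laplacian on the unit cube of dimension $d\le3$, with mesh size $h\le1/3$. Here, $\bar\mu=\cos\pi h\ge\frac12$, and the next eigenvalue of $B$ is
$$\frac{(d-1)\bar\mu+2\bar\mu^2-1}{d}=\bar\mu^2-\frac{(1-\bar\mu)\big(1-(d-2)\bar\mu\big)}{d}\le\bar\mu^2.$$
This proves the following corollary.

**Corollary 4.2.** *For the model problem in red-black order, the energy-norm optimum is given by (3.6), and (4.2) holds with $K<5$, for every $h\le1/3$ and every $m\ge2$.*

We next pass to other orderings and norms. Recall that $A$ is *consistently ordered* if its indices can be divided into classes $I_1,\dots,I_q$ such that $a_{ij}\ne0$, $i<j$, and $i\in I_k$ imply $j\in I_{k+1}$.

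**Theorem 4.3.** *If $A$ is a consistently ordered positive definite matrix, then, in every norm,*
$$\min_\omega\|\mathcal L_\omega^m\|\asymp\|\mathcal L_{\hat\omega_m}^m\|\asymp r^m,\qquad\text{whereas}\qquad\|\mathcal L_{\omega_b}^m\|\asymp m\,r^m.\tag{4.4}$$
*As $m\to\infty$, all optimum parameters satisfy*
$$(1-o(1))\frac{\pi^2r}{4s\,m^2}\le\omega_m-\omega_b\le\frac Cm.\tag{4.5}$$

*Proof.* We reduce to (1.1) by the familiar argument for the conjugacy of Coxeter elements. Let $R_k$ now denote relaxation of the unknowns in $I_k$. Relaxations of uncoupled unknowns commute, so $\mathcal L_\omega=R_q\cdots R_1$. Put
$$O_k=R_kR_{k-2}R_{k-4}\cdots,\qquad Y_k=O_kO_{k-1}\cdots O_1,$$
with empty products equal to $I$. Since $O_k=R_kO_{k-2}$ and $R_k$ commutes with $Y_{k-2}$, induction gives $Y_k=Y_{k-2}R_k\cdots R_1$. For $k=q$, this reads
$$(O_qO_{q-1})\,Y_{q-2}=Y_{q-2}\,\mathcal L_\omega .$$
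The factor $O_qO_{q-1}$ is the SOR matrix for a red-black ordering of the same unknowns.

Fix $\omega_-\in(1,\omega_b)$. On $[\omega_-,2]$, the matrix $Y_{q-2}$ and its inverse are bounded. On that interval, $\|\mathcal L_\omega^m\|$ is therefore comparable to (2.3), uniformly in $m$ and $\omega$. Moreover, $\|\mathcal L_\omega^m\|\ge c\,S(\mathcal L_\omega)^m$ for all $\omega$, with $c>0$. Thus, (4.4) follows from Theorem 4.1.

By Young's theorem, $S(\mathcal L_\omega)$ decreases strictly on $[0,\omega_b]$ and equals $\omega-1$ on $[\omega_b,2]$. Together with (4.4), this gives $\omega_-\le\omega_m\le\omega_b+C/m$ for large $m$.

Now fix $0<\eta<1$. If $\cos((1-\eta)\pi/n)\le X\le1$, then $U(X)\ge n\sin(\eta\pi)/\pi$. For large $m$, formula (2.2) then gives $\nu_1\ge c_\eta m\,r^m$ with $c_\eta>0$. By (3.4), the same bound holds on $[\omega_-,\omega_b]$. None of these parameters is optimum for large $m$. Hence, $X<\cos((1-\eta)\pi/n)$ at $\omega_m$, and the lower bound in (4.5) follows as in (4.1). □

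In particular, the optimum tends to $\omega_b$ from above in every norm. With Theorem 3.2, this establishes the behavior reported by Kincaid for the energy norm, and the eventual behavior which he reported for the $D^{1/2}$-norm.

**5. Asymptotic Norm Expressions.** We now identify the bounded factor in (4.4). For $\mu\in\mathcal M$, put $\varphi_\mu=\arccos(\mu/\bar\mu)$. Let $a_\mu=s$ for the energy norm and $a_\mu=(s^2+\mu^2)^{1/2}$ for the $D^{1/2}$-norm. Define
$$\Psi_m(\sigma)=\sigma+\max_{\mu\in\mathcal M}\operatorname{arsinh}\frac{a_\mu\,|\sin(2m\varphi_\mu+\sigma s\cot\varphi_\mu)|}{\bar\mu\sin\varphi_\mu}.\tag{5.1}$$

**Theorem 5.1.** *If $A$ is a positive definite matrix of the form (1.1), then, in either of these two norms,*
$$\min_\omega\|\mathcal L_\omega^m\|=r^m\exp\Big\{\min_{\sigma\ge0}\Psi_m(\sigma)+O(m^{-1/2})\Big\},\tag{5.2}$$
$$\|\mathcal L_{\hat\omega_m}^m\|=r^m\exp\big\{\Psi_m(0)+O(m^{-1})\big\}.\tag{5.3}$$
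*If an optimum parameter is written as $\omega_m=1+re^{\sigma_m/m}$, then $\Psi_m(\sigma_m)\le\min_{\sigma\ge0}\Psi_m(\sigma)+O(m^{-1/2})$.*

*Proof.* Write $\omega=1+re^{\sigma/m}$, so that $\epsilon=\epsilon_b-\sigma/n$. By (4.5), the numbers $\sigma_m$ are eventually positive and bounded. The minimizers of $\Psi_m$ on $[0,\infty)$ are bounded as well. We may therefore confine $\sigma$ to a fixed interval $[0,\sigma_{\max}]$.

For $\mu\in\mathcal M$, uniformly on this interval,
$$n\arccos(\mu\cosh\epsilon)=n\varphi_\mu+\sigma s\cot\varphi_\mu+O(m^{-1}).$$
By (2.2), we obtain $\log(\nu_2/r^m)=\Psi_m(\sigma)+O(m^{-1})$.

The norm is at least $\nu_2$, and it equals $\nu_2$ whenever $X$ is a zero $\cos(k\pi/n)$ of $U$. On our interval, $1-X=O(m^{-1})$, so $k=O(m^{1/2})$. Consecutive zeros thus differ by $O(m^{-3/2})$ in $X$, and by $O(m^{-1/2})$ in $\sigma$. The first zero corresponds to $\hat\omega_m$ and has $\sigma=O(m^{-1})$. Since the functions $\Psi_m$ are uniformly Lipschitz, all three assertions follow. □

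For $D=I$, formula (5.2) gives the asymptotic value of the SOR minimum sought in [4]. It also shows that the hypothesis of Theorem 3.3 is a true threshold.

**Corollary 5.2.** *Let $A$ be a positive definite matrix of the form (1.1), and use the energy norm.*

(a) *Always, $\liminf_{m\to\infty}r^{-m}\|\mathcal L_{\hat\omega_m}^m\|_A=1$.*

(b) *If $\mu_2\le\bar\mu^2$, then*
$$\omega_m-\omega_b\sim\frac{\pi^2r}{4s\,m^2},\qquad\|\mathcal L_{\hat\omega_m}^m\|_A\sim\min_\omega\|\mathcal L_\omega^m\|_A .$$

(c) *If $\mu_2>\bar\mu^2$, and if $\pi$ and the angles $\varphi_\mu$, $0\ne\mu\in\mathcal M$, are rationally independent, then*
$$\liminf_{m\to\infty}m(\omega_m-\omega_b)=0<\limsup_{m\to\infty}m(\omega_m-\omega_b).$$

*Proof.* By Dirichlet's approximation theorem, all the angles $2m\varphi_\mu$ tend to $0$ modulo $\pi$ along some subsequence. There, $\Psi_m(0)\to0$, which gives (a). Since $\Psi_m(\sigma)\ge\sigma$, we also have $\sigma_m\to0$ along this subsequence.

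The maximum in (5.1) is Lipschitz in $\sigma$ with constant
$$\ell=\frac{s^2\mu_2}{\bar\mu^2-\mu_2^2},$$
and $\ell\le1$ if and only if $\mu_2\le\bar\mu^2$. In that case, $\Psi_m$ is nondecreasing, and (5.2) and (5.3) give the second relation in (b). The first follows from (3.6), (4.1), and (4.5).

In case (c), we have $\ell>1$. Fix a small $\sigma_0>0$. By Kronecker's theorem, there is a subsequence along which $2m\varphi_\mu\to-\sigma_0s\cot\varphi_\mu$ modulo $\pi$ for all $\mu\in\mathcal M$. (For $\mu=0$ this is automatic.) Along it, $\Psi_m$ converges uniformly to a continuous function $\Psi$ with
$$\Psi(\sigma_0)=\sigma_0,\qquad\Psi(0)=\ell\sigma_0+o(\sigma_0)>\sigma_0 .$$
By Theorem 5.1, the numbers $\sigma_m$ stay away from $0$ on this subsequence. Since $m(\omega_m-\omega_b)=r\sigma_m+o(1)$, part (c) follows. □

Let $\mathcal C_m$ be the error matrix of $m$ full iterations of the cyclic Chebyshev method of Golub and Varga [5]. That method has the same cost per iteration as SOR, and it too uses only $\bar\mu$.

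**Corollary 5.3.** *If $A$ is a positive definite matrix of the form (1.1), then*
$$\liminf_{m\to\infty}\frac{\|\mathcal L_{\hat\omega_m}^m\|_A}{\|\mathcal C_m\|_A}\le\frac1{\sqrt8}.$$
*If also $\mu_2\le\bar\mu^2$, as for the model problem, then*
$$\limsup_{m\to\infty}\frac{\|\mathcal L_{\hat\omega_m}^m\|_A}{\|\mathcal C_m\|_A}\le\frac{1+\sqrt2}{\sqrt8}<.86 .$$

*Proof.* By [5], on a plane belonging to $\bar\mu$, the matrix $\mathcal C_m$ sends $(e_1,e_2)$ to
$$e_2\Big(\frac1{\cosh(n-1)\epsilon_b},\ \frac1{\cosh n\epsilon_b}\Big).$$
The vector $(\bar\mu,1)$ has energy norm $s$. Its image is asymptotic to $2r^m(e^{\epsilon_b},1)$, and $(e^{\epsilon_b},1)$ has squared energy norm $2s^2/(1-s)$. Hence,
$$\liminf_{m\to\infty}r^{-m}\|\mathcal C_m\|_A\ge\Big(\frac8{1-s}\Big)^{1/2}\ge\frac{\sqrt8}{\bar\mu}.$$
The two assertions now follow from Corollary 5.2(a), (4.2), and (4.3). □

This does not conflict with the minimax property of the Chebyshev polynomials, which concerns a whole interval of eigenvalues. The parameter $\hat\omega_m$ profits from the gap below $\bar\mu$ without requiring that the gap be known.

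**6. Matrices Without Property A.** For a general positive definite matrix, Young's formula for the eigenvalues is not available. Nevertheless, the first conclusion of Theorem 4.3 survives outside a set of Lebesgue measure zero.

**Theorem 6.1.** *For almost every positive definite matrix $A$ of order $N\ge2$, and in every norm,*
$$\min_\omega\|\mathcal L_\omega^m\|\asymp\rho^m,\qquad\rho=\min_\omega S(\mathcal L_\omega).\tag{6.1}$$

*Proof.* For a real strictly lower triangular matrix $E$, put
$$M=yI-\lambda E-E^T,\qquad F(y,\lambda)=\det M.$$
Call $E$ *regular* if $\nabla F\ne0$ at every complex zero of $F$ with $\lambda\ne0$. Since $F$ is monic in $y$, the line $\lambda=0$ is never a component of the curve $F=0$.

We first show by induction that almost every $E$ is regular. For $N=2$, we have $F=y^2-\lambda e_{21}^2$, and the claim is clear. For $N>2$, let primes refer to the leading submatrix, and write the last row of $E$ as $(\kappa^{1/2}b^T,0)$ with $\kappa>0$. Then
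$$F=F_0-\kappa F_1,\qquad F_0=yF',\qquad F_1=\lambda\,b^T(\operatorname{adj}M')\,b .$$
For almost every $E'$, this matrix is regular and $F'(0,1)\ne0$. In the region $\lambda\ne0$, the curve $F_0=0$ is then singular only at the finitely many points where $y=F'=0$.

At each zero of $F'$ in this region, $\operatorname{adj}M'$ has rank one. At $(0,1)$, it is symmetric and nonsingular. At any of these points, $F_1$ is therefore a nonzero quadratic form in $b$. For almost every $b$, it follows that $F_1$ is nonzero at the singular points just described and vanishes identically on no component of $F_0=0$.

Thus, $F_0$ and $F_1$ have finitely many common zeros with $\lambda\ne0$, and $\nabla F_0\ne0$ at each. Each of them is singular for $F$ for at most one $\kappa$. Any other singular point makes $\kappa$ a critical value of the rational function $F_0/F_1$, and there are only finitely many such values. Fubini's theorem completes the induction.

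Now fix a regular $E$, and let $A=cI-E-E^T$ be positive definite. The characteristic polynomial of $\mathcal L_\omega$ is
$$p(\lambda,\omega)=(\omega/c)^N\,F\big(c+c(\lambda-1)/\omega,\ \lambda\big).$$
Its roots are the intersections of the curve $F=0$ with a line which meets $\lambda=1$ exactly at $y=c$. The curve has no repeated component. Such a curve has only finitely many lines which touch it at two distinct nonsingular points, or meet it with multiplicity at least three at a nonsingular point [3].

Hence, for all but finitely many $c$, each $\mathcal L_\omega$ with $0<\omega<2$ has at most one multiple nonzero eigenvalue, and that eigenvalue is double. It is real, since its conjugate is also a double eigenvalue. It differs from $1$, so the change of variables $(\lambda,\omega)\mapsto(y,\lambda)$ is nonsingular there. Regularity then gives $\partial p/\partial\omega\ne0$. By Fubini's theorem and diagonal scaling, these properties hold for almost every positive definite $A$.

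Take such an $A$, and let $\omega_*\in(0,2)$ minimize the spectral radius. The lower bound in (6.1) is immediate, and both sides vanish for $m\ge N$ if $\rho=0$. Assume $\rho>0$. If all nonzero eigenvalues at $\omega_*$ are simple, then $\omega_*$ itself gives the upper bound.

Otherwise, near $\omega_*$, the two eigenvalues issuing from the double one solve
$$\lambda^2-2\alpha(\omega)\lambda+\beta(\omega)=0,$$
where $\alpha$ and $\beta>0$ are real analytic. Since $\partial p/\partial\omega\ne0$, the function $\alpha^2-\beta$ has a simple zero at $\omega_*$. We can therefore solve $\alpha^2=\beta\cos^2(\pi/m)$ with $\omega=\omega_*+O(m^{-2})$. The two eigenvalues are then distinct and have the same $m$th power, so $\mathcal L_\omega^m$ is a scalar on their invariant plane.

The spectral projections onto this plane and onto the simple nonzero eigenvalues remain bounded. All of these eigenvalues have modulus at most $\rho+O(m^{-2})$. The eigenvalues near zero contribute $O((\rho/2)^m)$, by Cauchy's integral formula. Hence, $\|\mathcal L_\omega^m\|=O(\rho^m)$. □

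When several parameters are optimized, Jordan blocks of higher order can persist under perturbation of the problem; see Burke, Lewis, and Overton [2] for the spectral abscissa. The resulting higher powers of $m$ can also be removed generically. The proof uses transversality in the manner of Arnold [1].

**Theorem 6.2.** *Let $T(\vartheta)$ be a $C^\infty$ family of real matrices of order $N$, defined on an open set of real parameter vectors. For almost every real matrix $C$, the following holds. If $\vartheta_*$ is any parameter with $\rho=S(T(\vartheta_*)+C)>0$, then there are parameters $\vartheta_m=\vartheta_*+O(m^{-2})$ such that*
$$\|(T(\vartheta_m)+C)^m\|=O(\rho^m).$$

*Proof.* Let $Z_q(\delta)$ be the tridiagonal matrix of order $q$ with zero diagonal, ones above the diagonal, and entries $-\delta j(q-j)$, $1\le j<q$, below it. By Sylvester's formula (see [11]), its eigenvalues for $\delta>0$ are $i\delta^{1/2}(q-1-2k)$, $0\le k<q$. Consequently,
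$$\exp\big(mZ_q(\pi^2/m^2)\big)=(-1)^{q-1}I.\tag{6.2}$$
For $\lambda\ne0$, the matrix $\lambda\exp Z_q(0)$ is similar to a single Jordan block.

Let $J(\Lambda,\delta)$ be a direct sum of a nilpotent Jordan matrix and blocks $\lambda_k\exp Z_{q_k}(\delta)$. The entries of $\Lambda=(\lambda_k)$ are real or complex, and complex blocks are written in real form. There are finitely many shapes of such sums, and every real matrix of order $N$ is similar to some $J(\Lambda,0)$.

By Sard's theorem, almost every $C$ is a regular value of all the maps
$$(\vartheta,V,\Lambda)\mapsto VJ(\Lambda,0)V^{-1}-T(\vartheta).$$
For such a $C$, write $T(\vartheta_*)+C=V_*J(\Lambda_*,0)V_*^{-1}$. By the implicit function theorem, the equation
$$T(\vartheta)+C=VJ(\Lambda,\pi^2/m^2)V^{-1}$$
has, for large $m$, a solution within $O(m^{-2})$ of $(\vartheta_*,V_*,\Lambda_*)$. By (6.2), the nonzero blocks of $J(\Lambda,\pi^2/m^2)^m$ are $\pm\lambda_k^mI$. Since $|\lambda_k|\le\rho+O(m^{-2})$, the result follows. □

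For consistently ordered matrices, the gain over $\omega_b$ is a factor of order $m$ in the norm. The asymptotic rate is unchanged, and the gain requires that $m$ be chosen in advance and that $\bar\mu$ be known accurately. We have found the exact optimum only in the energy norm, under the conditions of Theorem 3.2 or Theorem 3.3. We have not decided whether (6.1) can fail on the exceptional set of Theorem 6.1.
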